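# Split cuts in the moment variables do not collapse the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** The moment matrix of a 0–1 vector is a binary positive semidefinite matrix. Each level of the Lasserre hierarchy can therefore be strengthened with cutting planes in all of its moment variables, and a single round removes the classical knapsack and parity obstructions. We show that the strengthened hierarchy still needs many levels. With any fixed number of rounds of split cuts, exact minimisation of cubic polynomials in $n$ binary variables needs $\Omega(n)$ levels, which is optimal. Describing the binary psd, boolean quadric, cut, multicut or clique partitioning polytope of order $n$ needs $\Omega(\sqrt n)$ levels. These bounds use inequalities with large coefficients, and rest on a new division theorem for polynomials that vanish on the solutions of a random subset-sum equation. For the weaker Chvátal–Gomory cuts, we also show that random cubic forms keep an integrality gap of $n^{1/20}$ after $n^{1/100}$ levels and $n^{1/100}$ rounds.

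**Keywords** Polyhedral combinatorics · Semidefinite programming · Lasserre hierarchy · Split cuts · Max-cut problem

**Mathematics Subject Classification** 90C22 · 90C27 · 90C57

## 1 Introduction

The *moment matrix* of level $t$ of a vector $x\in\{0,1\}^n$ has a row and a column for each set $S\subseteq\{1,\dots,n\}$ with $|S|\le t$. Its entry in position $(S,T)$ is $\prod_{i\in S\cup T}x_i$. This matrix is both binary and positive semidefinite (psd). The Lasserre hierarchy [20] retains the second property and discards the first.

Letchford and Sørensen [23] studied the convex hull $\mathcal P_n$ of the binary psd matrices. They showed that the boolean quadric, cut, multicut and clique partitioning polytopes all occur, up to affine equivalence, as faces of such polytopes. They also used the *hypermetric correlation* inequalities for $\mathcal P_n$ to prove that the rounded psd inequalities define a polytope.

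Their viewpoint suggests a way to repair the Lasserre hierarchy: impose these inequalities on the moment matrix itself. More generally, one can treat every moment as an integer variable and add all Chvátal–Gomory (CG) cuts, or all split cuts, for several rounds. A disjunction then has the form $f\le0$ or $f\ge1$, where $f$ is an arbitrary integer polynomial of degree at most $2t$.

The repair is powerful. The classical linear lower bounds for the hierarchy come from knapsack equations [15,21] and parity equations [14,28]. Both examples are settled by one round of CG cuts at level three or less (Sect. 2.2). It is thus natural to ask whether a few levels and a few rounds always suffice. We show that they do not. In the following, $C$ is an absolute constant, $r\ge1$, and logarithms are to base two.

- If $t\ge2$ and $n\ge Cr^2t\log(r+1)$, some valid cubic inequality in $n$ binary variables is not implied by level $t$ with $r$ rounds of split cuts (Theorem 3). For fixed $r$, the number of levels needed is therefore $\Theta(n)$, just as it is without cuts.
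- If $n\ge Cr^3t^2\log(r+1)$, level $t$ with $r$ rounds of split cuts does not describe any of the five polytopes of order $n$ mentioned above (Theorem 4).
- For forms of degree $k\le 2t$ in $\pm1$ variables, $r$ rounds of CG cuts reduce the maximum over level $t$ by a factor of at most $O(rt^4)\cdot O(t^4)^k$ (Theorem 5). Polynomially large gaps for random cubic forms therefore survive (Corollary 2).

The first two results come from one construction (Theorem 2). Take a Lasserre lower bound whose moments have a moderate common denominator. Multiplying the hard inequality by the square of one suitable linear function, in new variables, makes it hard for split cuts as well.

Cook and Dash [5] proved rank lower bounds for semidefinite matrix cuts combined with CG cuts in the *original* variables. Bodur et al. [2] showed that cuts applied to an extended formulation can be far stronger than cuts in the original space. CG closures of spectrahedra are studied by de Meijer and Sotirov [7], and rounding in the space of quadratic moments by Dey et al. [8] and Wei et al. [29]. The size lower bounds for semidefinite formulations in [18,22] do not apply here, since a closure need not have a small semidefinite description.

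In proof complexity, Grigoriev et al. [16] studied systems that combine semialgebraic reasoning with integrality. The rank bounds for polynomial threshold proofs in [1,12] concern refutations whose degree is at most logarithmic. As far as we know, no lower bound on the number of Lasserre levels was previously available when cuts in all moment variables are allowed.

Section 2 defines the relaxations. Section 3 proves the result on subset-sum equations that drives the construction, and Sect. 4 gives the construction itself. Section 5 applies it to cubic polynomials and to the five polytopes. Section 6 deals with integrality gaps, and Sect. 7 lists some open questions.

## 2 Moment matrices and their closures

In this section we define the relaxations (Sect. 2.1), illustrate their strength (Sect. 2.2), and record how they behave under substitution (Sect. 2.3).

### 2.1 Definitions

All polynomials are multilinear, and are identified with functions on $\{0,1\}^n$. We write $x^S=\prod_{i\in S}x_i$, $\sigma_i=1-2x_i$ and $\sigma^S=\prod_{i\in S}\sigma_i$. A polynomial is *integral* if its coefficients in the basis $x^S$ are integers. By Möbius inversion, this holds if and only if all of its values are integers.

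A vector of moments $y(x^S)$, $|S|\le2t$, is the same thing as a linear functional $y$ on the polynomials of degree at most $2t$. Evaluation at a 0–1 point $\xi$ is denoted by $\delta_\xi$. Level $t$ of the Lasserre hierarchy is

$$K_{n,t}=\{y:\ y(1)=1,\ \ y(q^2)\ge0\text{ whenever }\deg q\le t\}.$$

Equivalently, $y(1)=1$ and the matrix $M(y)=(y(x^{S\cup T}))_{|S|,|T|\le t}$ is psd. The diagonal of $M(y)$ equals its first row. Hence $|y(x^S)|\le1$ for all $y\in K_{n,t}$ and $|S|\le2t$. For the same reason, a functional that is non-negative on squares and has $y(1)=0$ is zero.

For $V\subseteq\{0,1\}^n$, let $K_t(V)$ consist of the functionals with $y(1)=1$ that are non-negative on every polynomial of degree at most $2t$ that agrees on $V$ with a sum of squares of polynomials of degree at most $t$. This is the moment form of the theta body of $V$ [13].

A valid inequality in at most four variables has a slack that agrees on $V$ with the square of a polynomial of degree at most four. The usual formulations of our five polytopes consist of such inequalities. So, up to a shift of four levels, $K_t(V)$ is at least as strong as their Lasserre relaxations.

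Let $K$ be a compact convex subset of $K_{n,t}$, and let $f$ range over the integral polynomials of degree at most $2t$. The *split closure* [6] and the *CG closure* of $K$ are

$$\mathrm{SC}(K)=\bigcap_f\mathrm{conv}\{y\in K:\ y(f)\le0\text{ or }y(f)\ge1\},$$

$$\mathrm{CG}(K)=\{y\in K:\ y(f)\ge0\text{ for every }f\text{ that exceeds }-1\text{ throughout }K\}.$$

We have $\mathrm{SC}(K)\subseteq\mathrm{CG}(K)$, and both closures keep every $\delta_\xi$ that lies in $K$. The results of $r$ rounds are denoted by $\mathrm{SC}^r(K)$ and $\mathrm{CG}^r(K)$.

### 2.2 The strength of one round

The hypermetric correlation inequalities for a matrix $M$ state that $b^TMb\ge b^T\mathrm{diag}(M)$ for all integer vectors $b$. For $M=M(y)$ they read

$$y\big(p(p-1)\big)\ge0\qquad(p\text{ integral},\ \deg p\le t).\tag{1}$$

They define a polyhedron, by the theorem of Deza et al. [9]. Each of them is a CG cut for $K_{n,t}$, because $p(p-1)=(p-\frac12)^2-\frac14$. The hard inequality of Grigoriev [15] and Laurent [21] is the case $p=\sum_ix_i-(n-1)/2$, with $n$ odd. It therefore needs only level one and one round.

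Next, consider an unsatisfiable system of parity equations $\sigma_i\sigma_j\sigma_k=\pm1$. Let $v_e$ be the cubic polynomial that equals 1 where equation $e$ is violated and 0 elsewhere. On $K_{n,3}$ we have $y(v_e)=y(v_e^2)\ge0$. By linear algebra modulo two, there is a set $T$ of equations such that $\sum_{e\in T}v_e$ is always odd. Then $f=(\sum_{e\in T}v_e-1)/2$ is integral, and $y(f)\ge-1/2$ on $K_{n,3}$. One CG cut now gives $y(\sum_ev_e)\ge1$.

Without cuts, the situation is very different. We will use the following two results.

**Fact 1** (Grigoriev [14], Schoenebeck [28]) *There is a constant $c>0$ such that, for all large $m$, some unsatisfiable system of $O(m)$ parity equations, each in three of $m$ variables, admits a linear functional $\tilde y$ with the following properties:*

- *$\tilde y(1)=1$, and $\tilde y(\sigma^S)\in\{0,\pm1\}$ for all $S$;*
- *$\tilde y(q^2)\ge0$ whenever $\deg q\le cm$;*
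- *$\tilde y(v_e)=0$ for every equation $e$.*

**Fact 2** (Kothari et al. [19]) *Fix $0<\delta<1/2$, and choose $\lceil n^{1+\delta}\rceil$ such equations in $n$ variables independently and uniformly at random. With probability $1-o(1)$, there is a point $\tilde y\in K_{n,t}$, where $t=n^{1-2\delta-o(1)}$, with $\tilde y(v_e)=0$ for every equation $e$.*

### 2.3 Substitutions

Given a map $\psi:\{0,1\}^m\to V$, define $(\psi_*y)(h)=y(h\circ\psi)$.

**Lemma 1** *If each coordinate of $\psi$ has degree at most $\Delta$, then $\psi_*$ maps $\mathrm{SC}^r(K_{m,\Delta t})$ into $\mathrm{SC}^r(K_t(V))$.*

*Proof* If $h$ agrees with $\sum q_i^2$ on $V$, then $h\circ\psi=\sum(q_i\circ\psi)^2$. This settles the case $r=0$. If $f$ is integral of degree at most $2t$, then $f\circ\psi$ is integral of degree at most $2\Delta t$. A convex decomposition of $y$ for the split given by $f\circ\psi$ is mapped to a convex decomposition of $\psi_*y$ for the split given by $f$. The result follows by induction. □

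## 3 Polynomials that vanish on a subset-sum set

This section constructs a hyperplane that misses the origin, although polynomials of linear degree cannot detect this modulo an exponentially large prime.

**Theorem 1** *There is a constant $\gamma>0$ such that, for all large $n$, there are a prime $P\ge2^{\gamma n}$ and positive integers $a_1,\dots,a_n,b$ with the following property. Let*

$$G(x)=b-\sum_{j=1}^na_jx_j,\qquad X=\{x\in\{0,1\}^n:G(x)=0\}.$$

*Then every integral polynomial $h$ of degree at most $\gamma n$ that vanishes on $X$ satisfies $h(0)\equiv0\pmod P$.*

Taking $h=1$ shows that $X$ is non-empty. The main step of the proof is to show that $h$ is a low-degree multiple of $G$. For equal weights $a_j$, this kind of statement is well understood (see, e.g., [17]). Here the weights must be exponentially large.

We combine the Fourier-integral treatment of random subset sums [3] with the raising and lowering operators of the Boolean lattice [25]. The comparison of forward and backward integrals in Lemma 4 is modelled on the incoming and outgoing states of scattering theory [10].

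Throughout the section, $\kappa=1/2000$, $\gamma\le\kappa/2$ is a small positive constant, and $n$ is large. We set $D=\lfloor\gamma n\rfloor$, choose a prime $P\in[2^{\gamma n},2^{\gamma n+1}]$, and put $W=2P$.

### 3.1 The weights

**Lemma 2** *There are integers $a_1,\dots,a_n\in[W,2W)$, none divisible by $P$, whose sum is divisible by $2P$, and such that*

$$\rho(\theta):=\sum_{j=1}^n\sin^2(a_j\theta)\ge10\kappa n\qquad\Big(\frac{\pi}{8W}\le\theta\le\frac\pi2\Big).\tag{2}$$

*Proof* Choose the $a_j$ independently and uniformly from $\{W,\dots,2W-1\}$. Summing a geometric series gives

$$|\mathbb E\cos(2a_j\theta)|\le\frac{|\sin W\theta|}{W\sin\theta}.$$

For $\pi/W\le\theta\le\pi/2$, this is at most $1/2$. For $u=W\theta\in[\pi/8,\pi]$, it equals $(1+o(1))\sin(u)/u\le0.98$. Hence $\mathbb E\rho(\theta)\ge0.01n$ throughout the range. By Hoeffding's inequality, $\rho(\theta)<0.006n$ has probability at most $e^{-n/10^5}$ for each such $\theta$.

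Since $|\rho'|\le2nW$, it suffices to check a grid of at most $2nW$ points with spacing $1/(nW)$. So (2) fails with probability at most $2nWe^{-n/10^5}$.

Now condition on $W$ dividing $\sum_ja_j$, an event of probability $1/W$. The probability that (2) fails is still $o(1)$ if $\gamma$ is small. Each $a_j$ remains uniform, so the probability that $P$ divides one of them is at most $n/P=o(1)$. □

We fix such weights and set $b=\frac12\sum_ja_j$, which is a multiple of $P$. The function $L=\sum_ja_j\sigma_j=2G$ takes only even integer values.

### 3.2 Fourier levels

We work with complex functions on the cube, and with the inner product in which the $\sigma^S$ are orthonormal. The *level* $g_j$ of a function $g$ is its component in the span of the $\sigma^S$ with $|S|=j$. Let $E_\theta$ be the unitary operator of multiplication by $e^{i\theta L}$. Define

$$J=\lfloor5\kappa n\rfloor,\qquad q=\lceil\kappa n/4\rceil,\qquad\varepsilon_1=\Big(2\sum_{j\le D}\binom nj\Big)^{1/2}e^{-\kappa^2n/4},\qquad\varepsilon=\varepsilon_1+e^{-\kappa^2q}.$$

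For all small $\gamma$, the number $\varepsilon$ is exponentially small in $n$, at a rate that does not depend on $\gamma$. Since $W\le2^{\gamma n+2}$, we can fix $\gamma$ so small that

$$4nW\sqrt{5\varepsilon}<1.\tag{3}$$

**Lemma 3** *Let $\deg g\le D$ and $\theta\in\mathbb R$. The component of $E_\theta g$ on the levels $j$ with $|j-\rho(\theta)|\ge\kappa n$ has norm at most $\varepsilon_1\|g\|$.*

*Proof* We have $e^{i\theta L}=\prod_j(\cos a_j\theta+i\sigma_j\sin a_j\theta)$. The squared moduli of its coefficients thus form the distribution of a random set $T$ that contains each $j$ independently with probability $\sin^2a_j\theta$. Multiplication by $\sigma^S$, with $|S|\le D$, changes levels by at most $\kappa n/2$. So, for $g=\sigma^S$, the squared norm in question is at most

$$\Pr\big[\,\big||T|-\rho(\theta)\big|\ge\kappa n/2\,\big]\le2e^{-\kappa^2n/2}.$$

The general case follows from the triangle and Cauchy–Schwarz inequalities. □

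**Lemma 4** *Let $f$ have degree at most $D$ and vanish on $X$, and let*

$$s=-i\int_0^{\pi/2}E_\theta f\,d\theta.$$

*Then $\|s_J\|^2$ and $\|s_{J+1}\|^2$ are at most $5\varepsilon\|f\|^2$.*

*Proof* The integral of $e^{i\theta L}$ over $[-\pi/2,\pi/2]$ is zero outside $X$, and $f$ is zero on $X$. This gives a second expression for $s$:

$$s=i\int_0^{\pi/2}E_{-\phi}f\,d\phi.\tag{4}$$

Define the operator $N$ by $N\sigma^S=|S|\sigma^S$. Let $A=\chi(N)$, where

$$\chi(j)=\big(1-(j-J)^2/n^2\big)^q.$$

On $\{0,\dots,n\}$ we have $0\le\chi\le1$. Moreover, $\chi(J)$ and $\chi(J+1)$ are at least $1/2$, and $\chi(j)\le e^{-\kappa^2q}$ when $|j-J|\ge\kappa n$. We claim that

$$|\langle E_\theta f,AE_{-\phi}f\rangle|\le\varepsilon\|f\|^2\qquad(0\le\theta,\phi\le\pi/2).\tag{5}$$

If $|\rho(\theta)-J|\ge2\kappa n$, then Lemma 3 gives $\|AE_\theta f\|\le\varepsilon\|f\|$, and (5) follows. The same argument applies to $\phi$, because $\rho$ is even.

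So suppose that $\rho(\theta)$ and $\rho(\phi)$ both lie within $2\kappa n$ of $J$. By (2), both angles are less than $\pi/(8W)$. Hence $a_j(\theta+\phi)\le\pi/2$ for all $j$, and

$$\rho(\theta+\phi)\ge\rho(\theta)>3\kappa n-1.$$

The inner product in (5) equals $\langle E_{\theta+\phi}f,g\rangle$, where $g=E_\phi AE_{-\phi}f$ and $\|g\|\le\|f\|$.

The operator $N$ is a sum of operators that each act on one coordinate, and $E_\phi$ is a tensor product of such operators. Therefore $E_\phi NE_{-\phi}$ is also a sum of one-coordinate operators, and it raises degrees by at most one. Since $\chi$ has degree $2q$, we get $\deg g\le D+2q\le\kappa n+2$. All levels of $g$ are thus at distance at least $\kappa n$ from $\rho(\theta+\phi)$, and Lemma 3 proves (5).

Using the definition of $s$ in the first argument and (4) in the second, we obtain $\langle s,As\rangle\le(\pi/2)^2\varepsilon\|f\|^2$. The lemma follows because $\langle s,As\rangle=\sum_j\chi(j)\|s_j\|^2$. □

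### 3.3 Division

**Proposition 1** *Every polynomial of degree at most $D$ that vanishes on $X$ equals $Gg$ for some polynomial $g$ of degree at most $D-1$.*

*Proof* All such products vanish on $X$. If the statement is false, there is therefore a non-zero $f$ of degree at most $D$ that vanishes on $X$ and is orthogonal to all of them. Define $s$ as in Lemma 4. Integration gives

$$Ls=f-E_{\pi/2}f.$$

The function $e^{i\pi L/2}$ is a constant multiple of $\sigma^O$, where $O=\{j:a_j\text{ odd}\}$. By (2), $|O|=\rho(\pi/2)\ge10\kappa n$. Hence $E_{\pi/2}f$ has no component on the levels up to $J$, and

$$(Ls)_j=f_j\qquad(j\le J).\tag{6}$$

Multiplication by $L$ equals $U+U^*$, where

$$U\sigma^S=\sum_{j\notin S}a_j\sigma^{S\cup\{j\}},\qquad U^*\sigma^S=\sum_{j\in S}a_j\sigma^{S\setminus\{j\}}.$$

We have $\|U\|\le2nW$, and

$$(U^*U-UU^*)\sigma^S=\Big(\sum_{j\notin S}a_j^2-\sum_{j\in S}a_j^2\Big)\sigma^S.$$

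The bracket is non-negative when $|S|\le n/5$. So $\|U^*s_j\|\le\|Us_j\|$ for all $j\le J+1$.

For $D<j\le J$, equation (6) reads $Us_{j-1}+U^*s_{j+1}=0$. It follows that

$$\|Us_{j-1}\|=\|U^*s_{j+1}\|\le\|Us_{j+1}\|.$$

Iterating this and applying Lemma 4, we find that $\|Us_D\|$ and $\|Us_{D+1}\|$ are at most $2nW\sqrt{5\varepsilon}\,\|f\|$.

Finally, let $s'=s_0+\dots+s_{D-1}$. Equation (6) for $j\le D$ gives

$$f-Ls'=U^*s_D+U^*s_{D+1}.$$

By (3), the right-hand side has norm less than $\|f\|$. This is impossible, since $f$ is orthogonal to $Ls'$. □

### 3.4 Reduction modulo $P$

*Proof of Theorem 1* By Proposition 1, $h=Gg$ with $\deg g\le D-1$. This is a rational linear system in the coefficients of $g$, so we may take them to be rational. Let $c$ be the least positive integer such that $cg$ is integral. We show that $P$ does not divide $c$. The theorem then follows from $c\,h(0)=b\,(cg)(0)$, since $P$ divides $b$.

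Suppose that $P$ divides $c$. Modulo $P$, the polynomial $cg$ is non-zero by minimality of $c$, while $G\cdot cg$ is zero. Let $j$ be the degree of $cg$ modulo $P$. For $|S|=j$, let $c_S\in\mathbb F_P$ be the coefficient of $x^S$ in $cg$, divided by $\prod_{i\in S}a_i$. The terms of degree $j+1$ in $G\cdot cg$ give

$$\sum_{S\subset T,\ |S|=j}c_S=0\qquad(|T|=j+1).\tag{7}$$

These equations force all $c_S$ to be zero. This is a known property of inclusion matrices [30], and the proof is short. Fix a set $S_0$ of size $j$, and a disjoint set $R$ of size $j+1$. Let $C_\ell$ be the sum of the $c_S$ with $S\subseteq S_0\cup R$ and $|S\cap S_0|=\ell$, and put $C_{-1}=0$. Summing (7) over the sets $T\subseteq S_0\cup R$ with $|T\cap S_0|=\ell$ yields

$$(\ell+1)C_\ell+(j-\ell+1)C_{\ell-1}=0\qquad(0\le\ell\le j).$$

As $P>j+1$, we obtain $c_{S_0}=C_j=0$. This holds for every $S_0$, contradicting the choice of $j$. □

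## 4 Protecting a functional from split cuts

We now use Theorem 1 to carry a Lasserre solution through several rounds of split cuts. We follow the usual plan of exhibiting a family of points that protect one another from round to round [4]. Large coefficients have also been used, in a different way, to force a high CG rank [27].

The idea is to mix the given solution, placed at $x=0$, with genuine 0–1 points that have $x\in X$. If a split polynomial takes a value other than 0 or 1 at one of the genuine points, that point can pull the mixture out of the split. Otherwise the polynomial is 0–1 valued modulo $P$ at $x=0$, and we can condition on its value. The errors made in doing so are multiples of a large number, so they jump over the split.

**Theorem 2** *There is a constant $C$ with the following property. Let $r,t,m$ and $Q\ge2^m$ be positive integers. Let $\tilde y$ be a linear functional on the polynomials in $z_1,\dots,z_m$ such that*

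- *$\tilde y(1)=1$, and $\tilde y(q^2)\ge0$ whenever $\deg q\le(2r+1)t$;*
- *$Q\,\tilde y(z^S)$ is an integer for all $S$.*

*Let $n\ge C\big(r^2t\log(r+1)+\log Q\big)$, and let $G$ be as in Theorem 1. Then there are a point $y\in\mathrm{SC}^r(K_{n+m,t})$ and a number $\alpha>0$ such that*

$$y\big(G(x)^2F(z)\big)=\alpha\,\tilde y(F)\qquad(\deg F\le2t-2).$$

*Proof* Let $Z=X\times\{0,1\}^m$ and $d=4rt$. For large $C$ we have $d\le\gamma n$ and $m\le n$. Applying Theorem 1 for each fixed $z$ gives the following property.

(∗) If $h(x,z)$ is integral, has degree at most $d$ and vanishes on $Z$, then $h(0,z)\equiv0\pmod P$ for all $z$.

Choose $B\subseteq Z$ so that the evaluations at the points of $B$ form a basis for the span of the evaluations at the points of $Z$, on polynomials of degree at most $d$. Such a polynomial vanishes on $Z$ as soon as it vanishes on $B$. Moreover,

$$|B|+2\le(2en/d)^d+2\le(20n/d)^d.$$

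With $u=n/d\ge(C/4)\,r\log(r+1)$, this gives

$$r\log(|B|+2)\le n\,\frac{r\log(20u)}{u}\le\frac{\gamma n}2$$

when $C$ is large. We also have $\log Q\le\gamma n/2$. Writing $\lambda_j=(|B|+2)^j$, we conclude that

$$P\ge Q\lambda_r>2^m.\tag{8}$$

*The family of points.* Call a polynomial $w(x,z)$ *admissible* if it is integral, has degree at most $2rt$, and takes only the values 0 and 1 on $Z$. Then (∗) applies to $w(1-w)$. Since $P$ is prime, there is a unique function $w^*:\{0,1\}^m\to\{0,1\}$ with

$$w^*(z)\equiv w(0,z)\pmod P.$$

By Möbius inversion, the coefficients of $w^*$ are congruent to those of $w(0,\cdot)$ and have absolute value at most $2^m<P$. Therefore $\deg w^*\le\deg w$.

For admissible $w$ and $0\le j\le r$, define

$$y_{w,j}(h)=\lambda_j\sum_{\xi\in B}w(\xi)h(\xi)+\tilde y\big(w^*\,h(0,\cdot)\big)\qquad(\deg h\le2t).$$

Since $1-w^*$ is its own square, $\tilde y(w^*)\le1$. So, for $j<r$,

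$$y_{w,j}(1)\le\lambda_j|B|+1\le\lambda_{j+1}-\lambda_j\le P/Q.\tag{9}$$

Let $\mathcal C_j$ be the cone of non-negative multiples of points of $\mathrm{SC}^j(K_{n+m,t})$. We prove by induction on $j$ that

$$y_{w,j}\in\mathcal C_j\quad\text{for every admissible }w\text{ with }\deg w\le2(r-j)t.\tag{10}$$

For $j=0$, let $\deg q\le t$. Then $w^*q(0,\cdot)^2$ is the square of a polynomial of degree at most $(2r+1)t$. Hence $y_{w,0}(q^2)\ge0$, as required.

*The inductive step.* Assume (10) for some $j<r$, and let $w$ be admissible with $\deg w\le2(r-j-1)t$. Fix an integral polynomial $f$ of degree at most $2t$. Call a functional $y\in\mathcal C_j$ *good* if $y(f)\le0$ or $y(1-f)\le0$. We must show that $y_{w,j+1}$ is a sum of good functionals.

Put $\Lambda=\lambda_{j+1}-\lambda_j$. Every non-negative multiple of a point $\delta_\xi$ is good, and

$$y_{w,j+1}=y_{w,j}+\Lambda\sum_{\xi\in B,\ w(\xi)=1}\delta_\xi.\tag{11}$$

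*Case 1: some $\xi\in B$ has $w(\xi)=1$ and $f(\xi)\notin\{0,1\}$.* Replacing $f$ with $1-f$ if necessary, we may assume that $f(\xi)\le-1$. If $y_{w,j}$ is good, we are done by (11). Otherwise, (9) gives $y_{w,j}(f)<y_{w,j}(1)\le\Lambda$. Then $y_{w,j}+\Lambda\delta_\xi$ is negative on $f$, so it is good, and (11) again finishes the case.

*Case 2: $wf(1-f)$ vanishes on $B$.* This polynomial has degree at most $d$, so it vanishes on $Z$. Hence $w_0=w(1-f)$ and $w_1=wf$ are admissible, with degree at most $2(r-j)t$. We have $w_0^*+w_1^*\equiv w^*\pmod P$, and this is an equality because $P>2$. Therefore

$$y_{w,j}=y_{w_0,j}+y_{w_1,j},$$

and both summands lie in $\mathcal C_j$ by (10).

The polynomial $w_0f$ vanishes on $Z$. It follows that $y_{w_0,j}(f)=\tilde y(w_0^*f(0,\cdot))$. By (∗), the polynomial $w_0^*f(0,\cdot)$ is $P$ times an integral polynomial. Thus $y_{w_0,j}(f)$ is an integer multiple of $P/Q$. By (9), it is either at most zero or at least $y_{w_0,j}(1)$, and so $y_{w_0,j}$ is good. The same argument, with $1-f$ in place of $f$, shows that $y_{w_1,j}$ is good. Together with (11), this proves (10).

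Finally, take $w=1$ and $y=y_{1,r}/y_{1,r}(1)$. Since $G$ vanishes on $B$ and $G(0)=b$, the theorem holds with $\alpha=b^2/y_{1,r}(1)$. □

## 5 Consequences of the construction

We first apply Theorem 2 to a rounded psd inequality (Sect. 5.1). We then lower the degree to three (Sect. 5.2) and to two (Sect. 5.3). In each statement, $C$ denotes a suitable absolute constant.

### 5.1 The product of two easy inequalities

For odd $m\ge3$, let $p=\sum_iz_i-(m-1)/2$. The inequalities $G^2\ge0$ and $p(p-1)\ge0$ both hold on the first CG closure of level one. Their product behaves very differently.

**Corollary 1** *For all $r\ge1$ and $t\ge2$, there is an inequality $G(x)^2p(z)(p(z)-1)\ge0$, in at most $Cr^2t\log(r+1)$ variables, that is violated by a point of the $r$th split closure of level $t$.*

*Proof* Grigoriev [15] and Laurent [21] showed that the functional

$$\tilde y(z^S)=\binom{m/2}{|S|}\Big/\binom m{|S|}$$

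is non-negative on squares of polynomials of degree at most $(m-1)/2$. It gives $p(p-1)$ the value $-1/4$. Each numerator lies in $4^{-m}\mathbb Z$, and each denominator divides $\mathrm{lcm}(1,\dots,m)=2^{O(m)}$. Apply Theorem 2 with $m=2(2r+1)t+1$ and $Q=4^m\,\mathrm{lcm}(1,\dots,m)$. □

### 5.2 Cubic polynomials

**Theorem 3** *Let $r\ge1$, $t\ge2$ and $n\ge Cr^2t\log(r+1)$. There are a polynomial $\Phi$ of degree at most three, non-negative on $\{0,1\}^n$, and a point $y\in\mathrm{SC}^r(K_{n,t})$ with $y(\Phi)<0$.*

*Proof* Take the system of Fact 1 in variables $z_1,\dots,z_m$, where $m=O(rt)$ is large enough that $cm\ge8(2r+1)t$. Let $v(z)$ be the number of violated equations. Then $v-1$ is non-negative on the cube, but $\tilde y(v-1)=-1$. Also, $2^m\tilde y(z^S)$ is always an integer.

Apply Theorem 2 with $Q=2^m$, and with $8t$ in place of $t$. We obtain a function $G$ in $k=O(r^2t\log(r+1))$ variables, and a point $y^*\in\mathrm{SC}^r(K_{k+m,8t})$, such that

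$$F=G^2(v-1)\ge0\text{ on the cube},\qquad y^*(F)<0.\tag{12}$$

Let $\mathcal A$ be the set of monomials that consists of the $z_i$ and of all products of two or three variables from a common equation. Then $|\mathcal A|=O(m)$. Introduce a binary variable $u_\omega$ for each $\omega\in\mathcal A$, and let $\psi$ send $(x,z)$ to the point $(x,u)$ with $u_\omega=\omega(z)$. There is an affine function $\ell(u)$ with $\ell\circ\psi=v-1$.

For each $\omega\in\mathcal A$ of degree at least two, fix a factorisation $\omega=\omega'\omega''$ into monomials of $\mathcal A$ of smaller degree. Following Rosenberg [26], let

$$R_\omega=u_{\omega'}u_{\omega''}-2u_{\omega'}u_\omega-2u_{\omega''}u_\omega+3u_\omega.$$

On 0–1 points, $R_\omega$ is zero if $u_\omega=u_{\omega'}u_{\omega''}$, and is at least one otherwise. So, for large $M$, the cubic polynomial

$$\Phi=G(x)^2\ell(u)+M\sum_\omega R_\omega$$

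is non-negative on the cube, and $\Phi\circ\psi=F$. We pad $\psi$ with zero coordinates to reach $n$ variables. By Lemma 1 and (12), the point $y=\psi_*y^*$ has the required properties. □

Level $n$ is exact without any cuts [20]. For fixed $r$, Theorem 3 is therefore optimal up to a constant factor.

### 5.3 The five polytopes

We use the notation of [23]. The polytopes $\mathcal P_n$ and $\mathrm{BQP}_n$ are the convex hulls of the binary psd matrices of order $n$ and of those of rank at most one, respectively. The polytopes $\mathrm{CUT}_n$, $\mathrm{MCUT}_n$ and $\mathrm{CPP}_n$ are the convex hulls of the cuts, multicuts and clique partitions of the complete graph on $n$ nodes.

**Theorem 4** *Let $r,t\ge1$ and $n\ge Cr^3t^2\log(r+1)$. Let $V$ be the vertex set of any one of $\mathcal P_n$, $\mathrm{BQP}_n$, $\mathrm{CUT}_n$, $\mathrm{MCUT}_n$ and $\mathrm{CPP}_n$. Then some linear inequality that is valid for $V$ is violated by a point of $\mathrm{SC}^r(K_t(V))$.*

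*Proof* We start from (12), which is also available for $t=1$. Enlarge $\mathcal A$ by adding the variables $x_i$ and all products $x_i\omega$, with $\omega$ in the original set. There are now $O(km)=O(r^3t^2\log(r+1))$ monomials, each of degree at most four. Let $\psi(x,z)$ be the vector $u$ of their values.

Both $G$ and $G\cdot(v-1)$ are affine functions of $u$. Multiplying these two functions and adding penalties as before, we obtain a *quadratic* polynomial $\Phi(u)$ that is non-negative on the cube and satisfies $\Phi\circ\psi=F$.

Since $X$ is non-empty, $\Phi$ has a root. By complementing some coordinates of $u$ and of $\psi$, we may assume that the origin is a root. Then $\Phi$ has no constant term. We now pad with zero coordinates and follow the polyhedral relationships of [23, Sect. 4].

- Linearising $\Phi\ge0$ gives a homogeneous inequality that is valid for $\mathrm{BQP}_n$. It is also valid for $\mathcal P_n$, because every binary psd matrix is a sum of rank one binary psd matrices [23, Proposition 1]. For these two polytopes, we compose $\psi$ with the map $u\mapsto uu^T$.
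- For $\mathrm{CUT}_n$, we send $u\in\{0,1\}^{n-1}$ to the cut $\eta$ with shore $\{i:u_i=1\}$. Then $u_i=\eta_{in}$ and $u_iu_j=(\eta_{in}+\eta_{jn}-\eta_{ij})/2$. So $\Phi\ge0$ again becomes a homogeneous valid inequality.
- The same inequality is valid for $\mathrm{MCUT}_n$, since a multicut is half the sum of the cuts defined by its parts. Complementing all coordinates gives an inequality for $\mathrm{CPP}_n$.

In each case, we have a map into $V$ of degree at most eight, and a valid linear inequality whose slack pulls back to $F$. The result follows from Lemma 1 and (12). □

In particular, imposing all of the inequalities (1) on the moment matrix does not yield any of the five polytopes below level $\Omega(\sqrt n)$. Likewise, $n^{1/6}$ levels together with $n^{1/6}$ rounds of split cuts are insufficient for large $n$.

## 6 Integrality gaps

The inequalities of Sect. 5 have large coefficients, and our proofs give only a tiny relative violation. In this section we show, by a different method, that large integrality gaps survive CG cuts. Throughout, we write

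$$d=2t,\qquad\tau=\frac1{120d^4},\qquad\Gamma=40d^4.$$

### 6.1 A bound on coefficients

Let $\mu$ denote expectation under the following distribution on the cube. Choose $s$ uniformly from $[0,1]$, and then set each $x_i$ to one independently with probability $s/2$.

The next lemma combines Markov's polynomial inequality with hypercontractivity. Both are standard tools for low-degree functions on the cube (see, e.g., [11]).

**Lemma 5** *If $f=\sum_Sf_Sx^S$ has degree at most $d$, then $\sum_S\tau^{|S|}f_S^2\le\Gamma\,\mu(|f|)^2$.*

*Proof* Let $g_j=\sum_{|S|=j}f_Sx^S$. For $\eta\in\{0,1\}^n$, put $\varphi_\eta(s)=\sum_js^jg_j(\eta)$. This is the mean of $f(x)$ when each $x_i$ equals one independently with probability $s\eta_i$. For uniformly random $\eta$, we therefore have

$$\mathbb E_\eta\int_0^1|\varphi_\eta(s)|\,ds\le\mu(|f|).$$

Markov's inequality states that $\|\varphi'\|_\infty\le2d^2\|\varphi\|_\infty$ on $[0,1]$, for univariate polynomials of degree at most $d$. Integrating near a maximiser of $|\varphi|$ gives $\|\varphi\|_\infty\le4d^2\int_0^1|\varphi|$. Applying Markov's inequality $j$ times then gives

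$$\mathbb E_\eta|g_j(\eta)|\le4d^2\,\frac{(2d^2)^j}{j!}\,\mu(|f|).$$

A polynomial $g$ of degree at most $j$ satisfies $\|g\|_2\le e^j\|g\|_1$ under the uniform distribution [24, Theorem 9.22]. For $|S|=j$, the coefficient of $\sigma^S$ in $g_j$ is $(-2)^{-j}f_S$. Hence

$$\sum_{|S|=j}f_S^2\le4^j\|g_j\|_2^2\le16d^4\,\frac{(16e^2d^4)^j}{(j!)^2}\,\mu(|f|)^2.$$

Multiply by $\tau^j$ and sum over $j$, using $16e^2<120$ and $\sum_j(j!)^{-2}<5/2$. □

### 6.2 The effect of repeated rounding

**Theorem 5** *Let $\tilde y\in K_{n,t}$ and $r\ge0$. Then $\mathrm{CG}^r(K_{n,t})$ contains the point $y$ given by $y(1)=1$ and*

$$y(\sigma^S)=\frac{\tau^{|S|}}{1+r\Gamma}\,\tilde y(\sigma^S)\qquad(1\le|S|\le d).$$

*Proof* Let $R$ be a random set that contains each index independently with probability $\tau$. Given $h$, substitute zero for the variables outside $R$, apply $\tilde y$, and average over $R$. This defines a point $\nu\in K_{n,t}$ with $\nu(x^S)=\tau^{|S|}\tilde y(x^S)$. We show by induction that

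$$y_j=\frac{\nu+j\Gamma\mu}{1+j\Gamma}\in\mathrm{CG}^j(K_{n,t}).$$

The case $j=0$ is clear. Assume the claim for $j$. The point $y_{j+1}$ is a convex combination of $y_j$ and 0–1 points, so it lies in $\mathrm{CG}^j(K_{n,t})$. Let $f$ be an integral polynomial of degree at most $d$ that exceeds $-1$ throughout this set. Then $f\ge0$ on the cube. We must show that $\nu(f)+(j+1)\Gamma\mu(f)\ge0$.

Suppose first that $\mu(f)\le j+1$. The coefficients of $f$ are integers, so $|f_S|\le f_S^2$. Lemma 5 gives

$$|\nu(f)|\le\sum_S\tau^{|S|}f_S^2\le\Gamma\mu(f)^2\le(j+1)\Gamma\mu(f).$$

Suppose instead that $\mu(f)>j+1$. Since $y_j(f)>-1$, we have

$$\nu(f)+(j+1)\Gamma\mu(f)>-(1+j\Gamma)+(j+1)\Gamma\ge0.$$

This completes the induction.

Complementing variables preserves $K_{n,t}$ and its closures. We can thus repeat the construction, for the same $\tilde y$, with any vertex of the cube in the role of the origin. Now average over all vertices. The average of the functionals $\mu$ is the uniform distribution, and the average of the functionals $\nu$ gives $\sigma^S$ the value $\tau^{|S|}\tilde y(\sigma^S)$. So the average of the points $y_r$ is $y$. □

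**Corollary 2** *Let $F$ be a sum of $\lceil n^{1.48}\rceil$ independent, uniformly random terms of the form $\pm\sigma_i\sigma_j\sigma_k$, with $i,j,k$ distinct. With probability $1-o(1)$, we have*

$$\max\{y(F):y\in\mathrm{CG}^r(K_{n,t})\}\ \ge\ n^{1/20}\max\{F(x):x\in\{0,1\}^n\}\ >\ 0$$

*for all $2\le t\le n^{1/100}$ and $0\le r\le n^{1/100}$.*

*Proof* Let $M$ be the number of terms. By Hoeffding's inequality and a union bound, $\max F\le2\sqrt{Mn}$ with probability $1-o(1)$. By Fact 2 with $\delta=0.48$, with probability $1-o(1)$ each of the sets $K_{n,t}$ contains a point with $\tilde y(F)=M$. In particular, $F$ is non-zero, and since its mean is zero its maximum is positive. Theorem 5 yields a point of the closure with

$$y(F)=\frac{M\tau^3}{1+r\Gamma}=\Omega(Mn^{-0.17}).$$

The ratio is therefore $\Omega(\sqrt{M/n}\;n^{-0.17})=\Omega(n^{0.07})$. □

## 7 Conclusions

Using the fact that moment matrices are binary, as well as psd, removes the classical obstructions to the Lasserre hierarchy. It does not change the order of its worst-case behaviour. For cubic polynomials, linearly many levels remain necessary under any fixed number of rounds of split cuts. Polynomially many levels remain necessary for the binary psd polytope and its four relatives.

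Several questions are left open. Our bound for the cut polytope is $\Omega(\sqrt n)$, and we do not know whether it can be made linear. The loss comes from introducing a variable for each product $x_i\omega$ in Theorem 4. We also do not know whether the gaps of Sect. 6 survive split cuts. Finally, our methods do not give a constant-factor gap for max-cut, or for another constraint satisfaction problem, at polynomially many levels. This seems to be open even when only the hypermetric correlation inequalities (1) are added.
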